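\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Poi}{\mathcal{P}}

\title{Exact Error Exponents and a Critical Delay for Predictor-Observers in Linearized Mixed-Autonomy Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A connected and automated vehicle that protects $N$ human-driven followers with control barrier functions needs their states one actuator delay ahead. Zhao and Yu compute these states with a predictor-observer that receives the delayed speed of the last follower, and they tighten the safety constraints by a margin proportional to $\Upsilon e^{-\lambda t}$. We determine how small such margins can be. The results hold for the linearized model with finitely many driver types in fixed limiting proportions and no pole-zero cancellation. For fixed delays and any rate $\lambda>0$, the least overshoot $\Upsilon$ over all constant observer gains is $\exp(\kappa(\lambda)N+o(N))$, where $\kappa(\lambda)$ is explicit and is positive even for string stable drivers. When the drivers make bounded acceleration errors and the two delays sum to $\delta N+o(N)$, the least worst-case error amplification over all causal predictors is $\exp(\gamma(\delta)N+o(N))$, where $\gamma(\delta)$ is a mountain-pass value of an explicit harmonic function. The predictor-observer with a Riccati gain attains both exponents. In string unstable traffic $\gamma$ is positive, so exponentially small driver errors can cause a collision before any controller that holds the equilibrium reacts. In such traffic the measurement improves the exponent if and only if $\delta$ is below an explicit critical value.
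\end{abstract}

\section{Introduction}

A connected and automated vehicle (CAV) can steer the human-driven vehicles (HVs) behind it~\cite{lcc}, and control barrier functions (CBFs) use this influence to enforce safe spacing~\cite{stc}. The CBF constraints involve the gaps and speeds of the HVs, most of which the CAV does not measure. Observer-based CBFs therefore work with an estimate and subtract a bound on its error from the safety function~\cite{agrawal,wangxu}.

Zhao and Yu~\cite{rstc} extend this approach to a CAV with actuator delay $\tau_u$ that receives only the speed of the last of $N$ followers, with sensor delay $\tau_y$. They combine a predictor with a delay-compensating observer~\cite{watanabe}. Their safety margin is proportional to $\Upsilon\bar\epsilon e^{-\lambda t}$, where $\bar\epsilon$ bounds the initial error and $\Upsilon,\lambda$ are the overshoot and rate of the observer. Because this margin tends to zero, they find that the sensor delay matters only transiently. They do not quantify $\Upsilon$, or the error caused by drivers who depart from the model, as happens in their second test scenario.

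It is classical that fast observers and regulators overshoot~\cite{izmailov,sussmann}. Lower and upper bounds are available for large rates or companion forms~\cite{polyak,cheng}, and transients of a given system can be reduced numerically~\cite{apkarian}. The rates that functional observers can offer a CBF are characterized in~\cite{mousavi}. On the role of the dimension, the closest result we know is that of Tsiamis et al.~\cite{tsiamis}: Riccati solutions and learning costs of underactuated chains can grow exponentially, with bounds whose exponents do not match. Poisson and Bode integrals give lower bounds for linear filters and predictors~\cite{seron} and for vehicle strings~\cite{seiler,middleton}. We know of no earlier result that gives matching exponents for estimation in a vehicle chain, with or without delay.

This paper finds these exponents for the linearized model of~\cite{rstc}, with finitely many driver types in fixed limiting proportions and no pole-zero cancellation. There are two contributions.
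\begin{itemize}
\item For every rate, we determine the exponential growth in $N$ of the least overshoot over all constant observer gains. For identical drivers and fixed delays, the result is exact up to a polynomial factor.
\item For bounded driver errors and a total delay $\delta N+o(N)$, we determine the growth of the least prediction error over all causal predictors. The architecture of~\cite{rstc} is optimal in the exponent. For string unstable traffic we construct collisions that it cannot see in time, and we find the critical delay at which the measurement stops improving the exponent.
\end{itemize}
The proofs use Kalman's return-difference identity~\cite{kalman}, rational expansions on lemniscates~\cite{walsh}, minimum-energy trajectories~\cite{mortensen}, and output-nulling inputs as in the study of undetectable attacks~\cite{pasqualetti}.

Section~\ref{sec:model} states the model, and Section~\ref{sec:prelim} defines the exponents. Section~\ref{sec:main} gives the results, which Section~\ref{sec:example} evaluates for the parameters of~\cite{rstc}. Detailed proofs are in the appendices.

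\section{Mixed-autonomy traffic with a delayed tail measurement}\label{sec:model}

The CAV has index $0$ and leads HVs $1,\dots,N$, with $N\ge2$. Let $\tilde s_i,\tilde v_i$ be the deviations of gap and speed from their equilibrium values $s_i^*,v^*$, and let $r$ be the speed deviation of the vehicle ahead of the CAV. The dynamics are
\begin{align}
\dot{\tilde s}_0&=r-\tilde v_0, & \dot{\tilde v}_0&=u(t-\tau_u),\\
\dot{\tilde s}_i&=\tilde v_{i-1}-\tilde v_i, & \dot{\tilde v}_i&=a_{i1}\tilde s_i-a_{i2}\tilde v_i+a_{i3}\tilde v_{i-1}+w_i,\label{eq:hv}
\end{align}
where $\tau_u>0$ and $w_i$ is an unknown driver error. For $w=0$ and $x=(\tilde s_0,\tilde v_0,\dots,\tilde s_N,\tilde v_N)^\top$, this is the model $\dot x=Ax+Bu(t-\tau_u)+Dr$ of~\cite{rstc}. The speed transfer function of HV-$i$ is $n_i/d_i$, where
\[
n_i(z)=a_{i3}z+a_{i1},\qquad d_i(z)=z^2+a_{i2}z+a_{i1}.
\]

\begin{assumption}\label{as}
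The HVs are the first $N$ members of a fixed sequence with finitely many types. A type fixes $s_i^*$ and the coefficients $a_{i1}>0$, $a_{i2}>a_{i3}>0$. Type $j$ has a limiting frequency $\pi_j>0$. No $d_i$ shares a root with any $n_k$.
\end{assumption}

For identical drivers, the last condition is the generic condition $a_1-a_2a_3+a_3^2\ne0$ of~\cite{lcc}. We measure how unevenly the types are mixed by
\[
\Delta_N=\max_{j}\max_{k\le N}\big|\#\{i\le k:\text{HV-$i$ has type }j\}-\pi_jk\big|,\qquad \ell_N=1+\log N+\Delta_N.
\]
Then $\ell_N=o(N)$, and $\ell_N=1+\log N$ for identical drivers.

{\bf Measurement:} The CAV knows $u$, $r$ and
\[
y(t)=(\tilde s_0(t),\tilde v_0(t),\tilde v_N(t-\tau_y))^\top=C_1x(t)+C_2x(t-\tau_y),
\]
with $\tau_y\ge0$. We write $\tau=\tau_u+\tau_y$ for the total delay.

{\bf Predictor-observer:} With $\bar C=C_1+C_2e^{-A\tau_y}$ and a gain $L$, the design of~\cite{rstc} is
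\begin{equation}\label{eq:po}
\begin{aligned}
Y(t)&=y(t)+C_2\int_{-\tau_y}^0e^{-A(\theta+\tau_y)}\big(Bu(t+\theta-\tau_u)+Dr(t+\theta)\big)\diff\theta,\\
\dot{\hat x}(t)&=A\hat x(t)+Bu(t-\tau_u)+Dr(t)+L\big(Y(t)-\bar C\hat x(t)\big),\\
\hat x_p(t)&=e^{A\tau_u}\hat x(t)+\int_{-\tau_u}^0e^{-A\theta}Bu(t+\theta)\diff\theta+\tau_uDr(t).
\end{aligned}
\end{equation}
Here $\hat x_p(t)$ predicts $x(t+\tau_u)$. If $w=0$, then $Y=\bar Cx$, and the error $x-\hat x$ evolves with the matrix $A-L\bar C$.

\begin{definition}[Least overshoot and least prediction error]\label{def}
In the Euclidean operator norm, the least overshoot at rate $\lambda>0$ is
\[
\Upsilon_N(\lambda)=\inf_L\,\sup_{t\ge0}\,e^{\lambda t}\big\|e^{(A-L\bar C)t}\big\|.
\]
For the second quantity, let all signals vanish for $t\le0$. A predictor is any rule that forms estimates $\hat s_i(t)$ from the histories of $y,u,r$ up to time $t$. The least prediction error is
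\[
\mathcal E_N=\inf_{\text{predictors}}\ \sup\,|\tilde s_i(t+\tau_u)-\hat s_i(t)|,
\]
where the supremum is over $t\ge0$, $1\le i\le N$, all $u,r$, and all measurable $w$ with $\sup_{k,\theta}|w_k(\theta)|\le1$.
\end{definition}

\section{Preliminaries on the string gain}\label{sec:prelim}

\subsection{The exponent for a prescribed rate}

Let $d^{(j)},n^{(j)}$ be the polynomials of type $j$, and put
\[
\bar d=\prod_j|d^{(j)}|^{\pi_j},\qquad \bar n=\prod_j|n^{(j)}|^{\pi_j},\qquad g=\log(\bar n/\bar d),\qquad V=\log\max(\bar d,\bar n).
\]
Thus $g$ is the logarithmic gain per vehicle. Since $g(0)=0$, we have $g_{\max}:=\max_\omega g(\ii\omega)\ge0$. We call the traffic \emph{string unstable} if $g_{\max}>0$. Near the origin,
\begin{equation}\label{eq:T}
g(z)=-T\re z+O(|z|^2),\qquad T=\sum_j\pi_j\frac{a^{(j)}_2-a^{(j)}_3}{a^{(j)}_1}>0.
\end{equation}

The set $\Omega=\{\bar n>\bar d\}$ is open and bounded. It contains the roots of all $d_i$, and its closure contains no root of any $n_i$. Its boundary lies in a compact level set of the harmonic function $g$, so it consists of finitely many analytic arcs.

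Since $\bar d$ and $\bar n$ have no common zero, $e^V/(1+|z|)^2$ lies between positive constants. Hence the numbers
\begin{equation}\label{eq:norm}
|d^{(j)}|e^{-V},\qquad |n^{(j)}|e^{-V}
\end{equation}
are bounded above on $\mathbb C$. Where $\bar d\ge\bar n$, the first family has weighted geometric mean one, so it is also bounded away from zero. The same holds for the second family where $\bar n\ge\bar d$. It follows that $V$ is Lipschitz on $\mathbb C$.

For real $\lambda$, the Poisson integral on the half-plane $\re z>-\lambda$ is
\[
(\Poi_\lambda\phi)(\sigma+\ii\omega)=\frac1\pi\int_{\mathbb R}\frac{(\sigma+\lambda)\,\phi(-\lambda+\ii\nu)}{(\sigma+\lambda)^2+(\omega-\nu)^2}\diff\nu.
\]
Let $U_\lambda=\Poi_\lambda V-V$ on this half-plane and $U_\lambda=0$ elsewhere. The function $U_\lambda$ is continuous and vanishes at infinity, because $V-2\log|z+\lambda+1|\to0$ and $\Poi_\lambda$ reproduces $\log|z+\lambda+1|$. The first exponent is
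\begin{equation}\label{eq:kappa}
\kappa(\lambda)=\max_{\re z\ge-\lambda}U_\lambda(z).
\end{equation}
Translating the half-plane gives
\begin{equation}\label{eq:shift}
|U_\lambda(z)-U_\mu(z+\lambda-\mu)|\le2\operatorname{Lip}(V)\,|\lambda-\mu|,
\end{equation}
so $\kappa$ is Lipschitz.

\subsection{The exponent for a prescribed delay}

Write $g^+=\max(g,0)$ and $\Phi=\Poi_0g^+$, extended continuously to $\re z\ge0$. The $d_i$ are Hurwitz, so $U_0=\Phi-g^+$ there. For $\delta\ge0$, the second exponent is
\begin{equation}\label{eq:gamma}
\gamma(\delta)=\sup_{\zeta}\ \min_{z\in\zeta}\ \big(\Phi(z)+\delta\re z\big).
\end{equation}
The supremum is over paths $\zeta$ in $\re z\ge0$ that start on the imaginary axis and end outside $\Omega$. For string unstable traffic, define the critical delay per vehicle
\begin{equation}\label{eq:dc}
\delta_c=\min_{\omega_p:\ g(\ii\omega_p)=g_{\max}}\ \frac1\pi\int_{\mathbb R}\frac{g_{\max}-g^+(\ii\omega)}{(\omega-\omega_p)^2}\diff\omega.
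\end{equation}
Since $g(\ii\omega)$ is real analytic and tends to $-\infty$, there are finitely many maximizers $\omega_p$, and $0<\delta_c<\infty$.

\begin{proposition}[Properties of the exponents]\label{prop}
Let Assumption~\ref{as} hold.
\begin{enumerate}
\item[(a)] $\kappa(\lambda)>0$ for every $\lambda>0$, and $\kappa(\lambda)\ge T\lambda-O(\lambda^{3/2})$ as $\lambda\downarrow0$.
\item[(b)] $\gamma$ is nondecreasing and $0\le\gamma\le g_{\max}$. If $g_{\max}>0$, then $\gamma(0)>0$, and $\gamma(\delta)=g_{\max}$ if and only if $\delta\ge\delta_c$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Since $V$ is subharmonic, $U_\lambda$ is superharmonic on $\re z>-\lambda$. By the minimum principle it is positive there or identically zero. The second case is impossible, because by \eqref{eq:T} the function $V=\log\bar d+g^+$ is not differentiable at $0$. For small $\lambda$, \eqref{eq:T} gives
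\[
U_\lambda(0)=(\Poi_\lambda g^+)(0)\ge\frac\lambda\pi\int_{-\sqrt\lambda}^{\sqrt\lambda}\Big(\frac{T\lambda}{\lambda^2+\nu^2}-O(1)\Big)\diff\nu=T\lambda-O(\lambda^{3/2}).
\]

(b) Monotonicity is clear. The bounds hold because $\Phi\ge0$, and $\Phi\le g_{\max}$ at the start of every path. Now let $g_{\max}>0$. For each maximizer $\omega_p$ and each $\sigma>0$,
\begin{equation}\label{eq:ray}
\Phi(\sigma+\ii\omega_p)=g_{\max}-\frac\sigma\pi\int_{\mathbb R}\frac{g_{\max}-g^+(\ii\omega)}{\sigma^2+(\omega-\omega_p)^2}\diff\omega.
\end{equation}
Take $\omega_p$ attaining \eqref{eq:dc}, and a horizontal segment from $\ii\omega_p$ that ends outside $\Omega$. On this segment $\Phi>0$ and $\Phi\ge g_{\max}-\delta_c\sigma$. Hence $\gamma(0)>0$, and $\gamma(\delta)=g_{\max}$ for $\delta\ge\delta_c$.

Let $\delta<\delta_c$. Near each $\ii\omega_p$, the function $\Phi-g$ vanishes on the axis, so $\Phi$ is smooth up to the axis by reflection. By \eqref{eq:ray}, $\partial_\sigma\Phi(\ii\omega_p)\le-\delta_c$. Around each $\ii\omega_p$ choose a closed half-disc in $\Omega$ that contains no other maximizer and on which $\partial_\sigma\Phi<-\delta$. By compactness there is $\eta>0$ such that $\Phi+\delta\re z\le g_{\max}-\eta$ on the semicircles and on the rest of the axis. Every admissible path meets one of these sets, so $\gamma(\delta)\le g_{\max}-\eta$.
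\end{proof}

\subsection{The Riccati gain}

Let $F\in\mathbb R^{2N\times2N}$ be the block of $A$ that belongs to the HVs, and let the row $H$ select $\tilde v_N$. The pair $(F,H)$ is observable by Lemma~\ref{lem:inv} below. By standard Riccati theory~\cite{anderson}, for every real $\lambda$ the equation
\begin{equation}\label{eq:ric}
(F+\lambda I)P+P(F+\lambda I)^\top+I=PH^\top HP
\end{equation}
has a unique positive definite solution. With $K=PH^\top$, the matrix $F_c=F+\lambda I-KH$ is Hurwitz. The \emph{Riccati gain at rate $\lambda$} is the gain $L$ whose third column is $(0,e^{F\tau_y}K)$ and whose first two columns decouple the CAV, as specified in Appendix~\ref{app:one}.

\section{Limits of observation and prediction under actuator delay, sensor delay, and driver errors}\label{sec:main}

\subsection{Overshoot without driver errors}

\begin{theorem}[Least overshoot at a prescribed rate]\label{th:one}
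Under Assumption~\ref{as}, uniformly for $\lambda>0$ in a bounded set,
\[
\log\Upsilon_N(\lambda)=N\kappa(\lambda)+O(\ell_N+\tau_y).
\]
The Riccati gain at rate $\lambda$ attains this estimate.
\end{theorem}

\begin{proof}
We remove the sensor delay by a similarity, bound the overshoot of the Riccati gain, and test every other gain on a trajectory that the measurement does not see. The details are in Appendix~\ref{app:one}.
\end{proof}

\begin{remark}[Consequence for the CBF margin]
The proof of Theorem~5 in~\cite{rstc} subtracts the margin $(1+\psi_i)\|e^{A\tau_u}\|\Upsilon\bar\epsilon e^{-\lambda t}$ from the safety function $s_i-\psi_iv_i$. Fix $\lambda$ and the delays. With the best gain, the largest $\bar\epsilon$ for which the initial margin fits into a given spacing reserve is $e^{-N\kappa(\lambda)+O(\ell_N)}$. By Proposition~\ref{prop}(a), this is exponentially small even for string stable drivers.
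\end{remark}

\begin{remark}[Several connected followers]
Suppose that the drivers are identical and that several of them, including the last, report their speeds with a common delay $\tau_y$. Cut the chain behind each reporting vehicle, and let $M$ be the length of the longest piece. Then the logarithm of the least overshoot is $M\kappa(\lambda)+O(1+\log M+\tau_y)$. Indeed, Step~I of Appendix~\ref{app:one} is unchanged. In Step~II, each measured speed also cancels the coupling to the next piece. In Step~III, the hidden trajectory is placed in the longest piece and extended by zero.
\end{remark}

\subsection{Prediction with driver errors}

Theorem~\ref{th:one} concerns constant gains. The next result covers every predictor, including nonlinear, time-varying and infinite-dimensional ones. The delays may grow with $N$, as they do when the measurement is relayed along the chain.

\begin{theorem}[Least prediction error under both delays]\label{th:two}
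Let Assumption~\ref{as} hold, and let $\tau_u+\tau_y=\delta N+o(N)$ with $0\le\delta<\infty$. Then
\[
\log\mathcal E_N=N\gamma(\delta)+o(N).
\]
More precisely, with zero initial data and $|w_k|\le1$:
\begin{enumerate}
\item[(a)] For $u=r=0$ there are a driver error $w$, a time $t_*$ and an HV $i$ such that $y(t)=0$ for all $t\le t_*$ and $|\tilde s_i(t_*+\tau_u)|\ge e^{N\gamma(\delta)-o(N)}$.
\item[(b)] With the Riccati gain at rate $1/N$, the design \eqref{eq:po} predicts all HV gaps and speeds with error at most $e^{N\gamma(\delta)+o(N)}$, for all $t,u,r,w$.
\item[(c)] With $L=0$, which ignores the measurement, that error is at most $e^{Ng_{\max}+o(N)}$.
\end{enumerate}
Moreover $\gamma(0)=\kappa(0)$, and for bounded delays $\log\mathcal E_N=N\kappa(0)+O(\ell_N)$.
\end{theorem}

\begin{proof}
In (a), the errors $w$ and $-w$ give the same data and opposite gap deviations. So (a) bounds $\mathcal E_N$ from below, and (b) bounds it from above. We reduce both statements to the growth of $\max_{0\le t\le\tau}\|e^{Ft}K\|$, which we estimate from above on a contour and from below along a path. The details are in Appendix~\ref{app:two}.
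\end{proof}

\begin{corollary}[Unseen collisions and the critical delay]\label{cor}
In the setting of Theorem~\ref{th:two}, let the traffic be string unstable, let $\bar w$ bound the driver errors, and fix $0<\eta<\gamma(\delta)$.
\begin{enumerate}
\item[(a)] Let $r=0$ and $\bar w\ge e^{-(\gamma(\delta)-\eta)N}$. For large $N$, a single admissible $w$ causes a collision under every causal controller that keeps $u=0$ as long as $y$ has been zero.
\item[(b)] If $\bar w\le e^{-(\gamma(\delta)+\eta)N}$, then \eqref{eq:po} with the Riccati gain at rate $1/N$ predicts all HV gaps and speeds with an error that tends to zero as $N\to\infty$, uniformly in time.
\item[(c)] The speed of the last HV lowers the optimal exponent if and only if $\delta<\delta_c$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), multiply the error in Theorem~\ref{th:two}(a) by $\pm\bar w$. The controller keeps $u=0$ up to $t_*$, so the CAV stays at equilibrium up to $t_*+\tau_u$. For one of the two signs and large $N$, we get $\tilde s_i(t_*+\tau_u)\le-e^{\eta N/2}<-s_i^*$. Part (b) follows from Theorem~\ref{th:two}(b) by linearity. For (c), a predictor that ignores $\tilde v_N$ is admissible for every $\tau_y$, so its exponent is at least $\sup\gamma=g_{\max}$. Theorem~\ref{th:two}(c) attains this value, and Proposition~\ref{prop}(b) compares it with $\gamma(\delta)$.
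\end{proof}

\begin{remark}[Comparison of the two delays]
The finding in~\cite{rstc} that the sensor delay has only a transient effect relies on $w=0$. With driver errors, the exponent depends on the two delays only through their sum, and the hidden motion can begin at any time. In string unstable traffic with fixed $\tau_u$, raising $\tau_y$ from $0$ to $\delta_cN$ multiplies the permanent error by $e^{(g_{\max}-\kappa(0))N+o(N)}$, where $g_{\max}>\kappa(0)$.
\end{remark}

\section{Numerical Example}\label{sec:example}

The optimal velocity model in~\cite{rstc} has identical drivers with $a_1\approx0.933$, $a_2=1.5$ and $a_3=0.9$. Assumption~\ref{as} holds, and $T\approx0.64$~s. The roots of $d$ have real part $-0.75$. For $\lambda>0.75$, reflecting them in the line $\re z=-\lambda$ gives
\[
\Poi_\lambda V(z)\ge(\Poi_\lambda\log|d|)(z)=\log|d(-2\lambda-z)|.
\]
We have $d=n$ at $z=0$ and at $z=-0.6$. Therefore
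\[
e^{\kappa(1)}\ge\frac{d(-2)}{d(0)}>2,\qquad e^{\kappa(2)}\ge\frac{d(-3.4)}{d(-0.6)}>18.
\]
Asymptotically, a rate of $1\,\mathrm{s}^{-1}$ costs more than a factor $2$ in overshoot per follower, and a rate of $2\,\mathrm{s}^{-1}$ costs more than a factor $18$.

These drivers are weakly string unstable. Approximate evaluation gives $g_{\max}\approx0.022$ and $\delta_c\approx0.11$~s per follower. Since $g_{\max}$ is small, Corollary~\ref{cor} matters for these drivers only in long chains, and it does not conflict with the simulations for $N=4$ in~\cite{rstc}.

\section{Conclusion}

For linearized mixed traffic under Assumption~\ref{as}, we found the exact exponential growth of the least observer overshoot and of the least prediction error from a delayed tail measurement. The predictor-observer of Zhao and Yu attains both with a suitable gain, so a smaller prediction exponent requires more measurements or less delay. The upper bounds concern estimation and do not assert that the CBF program is feasible. The largest driver error that some controller can tolerate, and the corresponding limits for nonlinear drivers, are not determined here.

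\appendices
\section{Estimates for the Riccati equation}\label{app:lem}

Below, $c$ denotes positive constants independent of $N$. They may depend on the types and their frequencies, on bounds for $|\lambda|$ and $\tau/N$, and on any fixed compact set under discussion. We write $a\lesssim b$ for $a\le e^{c\ell_N}b$, and $a\asymp b$ if also $b\lesssim a$. These relations absorb powers of $N$. Note that $\|A\|,\|F\|\le c$.

The diagonal blocks of $F$ are $A_k=\left[\begin{smallmatrix}0&-1\\a_{k1}&-a_{k2}\end{smallmatrix}\right]$, and $\tilde v_{k-1}$ enters block $k$ through $b_k=(1,a_{k3})^\top$. Put
\[
\rho_k=(0,1)\operatorname{adj}(zI-A_k)=(a_{k1},z),\qquad \beta_k=\operatorname{adj}(zI-A_k)b_k=(z+a_{k2}-a_{k3},\,n_k)^\top.
\]
Let $\chi_0=\det(zI-F)=\prod_id_i$. The polynomial row $q=\chi_0H(zI-F)^{-1}$ has the blocks $q_k$ below, and we define a column $f$ with blocks $f_k$:
\[
q_k=\rho_k\prod_{i<k}d_i\prod_{i>k}n_i,\qquad f_k=\frac{\beta_k}{\prod_{i\le k}d_i\prod_{i\ge k}n_i}.
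\]
Set $Q=(|\chi_0|^2+\|q\|^2)^{1/2}$. Call a cycle \emph{separating} if it has winding number one about the roots of all $d_i$ and zero about the roots of all $n_i$. The boundary $\partial\Omega$ is an example.

\begin{lemma}[Inversion formula]\label{lem:inv}
(a) $Q\asymp e^{NV}$ on $\mathbb C$.
(b) $\|f\|\lesssim e^{N(|g|-V)}$ on each compact set that contains no root of any $d_i$ or $n_i$.
(c) On every separating cycle,
\[
\frac1{2\pi\ii}\oint e^{zt}f(z)q(z)\diff z=e^{Ft}.
\]
In particular, $q(z)\xi\equiv0$ forces $\xi=0$, so $(F,H)$ is observable.
\end{lemma}

\begin{proof}
(a) Consider $k$ consecutive HVs, and let $k'=\max(0,k-2\Delta_N/\min_j\pi_j)$. The number of them with type $j$ lies between $\pi_jk'$ and $\pi_jk'+c\Delta_N$. Both families in \eqref{eq:norm} are bounded and have weighted geometric mean at most one. So the products of $|d_i|e^{-V}$ and of $|n_i|e^{-V}$ over these HVs are $\lesssim1$. Also $\|\rho_k\|\le ce^V$. This gives $Q\lesssim e^{NV}$.

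For the converse, use the lower bounds stated after \eqref{eq:norm}. Where $\bar d\ge\bar n$, they give $|\chi_0|\gtrsim e^{NV}$. Elsewhere they give $|q_1b_1|=\prod_i|n_i|\gtrsim e^{NV}$.

(b) On such a set, all $|d_i|,|n_i|$ lie between positive constants. Hence $\|f_k\|\lesssim\bar d^{-k}\bar n^{k-N}\le\min(\bar d,\bar n)^{-N}=e^{N(|g|-V)}$.

(c) First let $t=0$. For $l>k$, the block $f_kq_l$ has poles only at roots of the $n_i$, so its integral vanishes. For $l<k$,
\[
f_kq_l=\beta_k\rho_l\prod_{l<i<k}n_i\Big/\prod_{l\le i\le k}d_i
\]
has all its poles inside the cycle and is $O(|z|^{-2})$ at infinity, so its integral also vanishes. For $l=k$, multiplying out gives
\[
f_kq_k=\frac{\beta_k\rho_k}{d_kn_k}=(zI-A_k)^{-1}+\frac1{n_k}\begin{bmatrix}-a_{k3}&1\\0&0\end{bmatrix},
\]
whose integral is $2\pi\ii I$. For general $t$, the difference $e^{zt}q-qe^{Ft}$ equals $\chi_0$ times the entire function $H(zI-F)^{-1}(e^{zt}I-e^{Ft})$. It contributes nothing, because $f\chi_0$ has poles only at roots of the $n_i$.
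\end{proof}

\begin{lemma}[Size of the Riccati solution]\label{lem:ric}
Let $P$ solve \eqref{eq:ric}, and let $\chi=\det(zI-F+KH)=\chi_0+qK$.
\begin{enumerate}
\item[(a)] $P\succeq c^{-1}I$, $HK\le cN$, and $e^{F_ct}e^{F_c^\top t}\preceq cP$ for $t\ge0$.
\item[(b)] $|\chi|\lesssim e^{N(V+U_\lambda)}$ on $\mathbb C$, and $|\chi|\asymp e^{N(V+U_\lambda)}$ on $\re z\ge-\lambda$.
\item[(c)] $\|P\|^{1/2}\asymp1+\|K\|\asymp e^{N\kappa(\lambda)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Testing \eqref{eq:ric} on a unit eigenvector of $P$ with eigenvalue $p$ gives $1\le p^2+2p\|F+\lambda I\|$, so $p\ge c^{-1}$. Multiplying \eqref{eq:ric} by $P^{-1}$ and taking traces gives $HK=2\operatorname{tr}(F+\lambda I)+\operatorname{tr}P^{-1}\le cN$. Equation \eqref{eq:ric} also reads
\begin{equation}\label{eq:lyap}
F_cP+PF_c^\top=-I-KK^\top.
\end{equation}
Hence $e^{F_ct}Pe^{F_c^\top t}\preceq P$, which gives the third claim.

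(b) By \eqref{eq:ric}, $(zI-F)P+P(\bar zI-F)^\top=2(\re z+\lambda)P+I-KK^\top$. Multiply by $q$ on the left and $q^*$ on the right, and use $q(zI-F)=\chi_0H$. This gives the return-difference identity in the form
\begin{equation}\label{eq:rd}
2(\re z+\lambda)\,qPq^*=|\chi|^2-Q^2.
\end{equation}
So $|\chi|=Q$ on the line $\re z=-\lambda$, and $|\chi|\le Q$ to its left. All roots of $\chi$ lie strictly to the left of the line, so $\log|\chi|=\Poi_\lambda\log Q$ to its right. Now apply Lemma~\ref{lem:inv}(a).

(c) At a point attaining \eqref{eq:kappa}, part (b) gives $e^{N\kappa}\lesssim|\chi|/Q\le1+\|K\|$. Since $\|K\|^2\le\|P\|\,HK$, part (a) gives $1+\|K\|\lesssim\|P\|^{1/2}$.

It remains to bound $P$ from above. By \eqref{eq:rd} and (b),
\[
\|qP^{1/2}\|\lesssim e^{N(V+\kappa)}\,|\re z+\lambda|^{-1/2}.
\]
The polynomial $qP^{1/2}$ equals its mean over the disc of radius $1/N$ about any point. On such a disc, $NV$ varies by at most $c$, and $|\re z+\lambda|^{-1/2}$ has mean at most $c\sqrt N$. Hence $\|qP^{1/2}\|\lesssim e^{N(V+\kappa)}$ everywhere. Since $g=0$ on $\partial\Omega$, Lemma~\ref{lem:inv}(b,c) gives
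\[
\|P^{1/2}\|=\Big\|\frac1{2\pi\ii}\oint_{\partial\Omega}f\,qP^{1/2}\diff z\Big\|\lesssim e^{N\kappa}.\qedhere
\]
\end{proof}

A check mark denotes the objects of the chain formed by the first $N-1$ HVs.

\begin{lemma}[Hidden trajectories]\label{lem:hid}
For $\xi_0\in\mathbb R^{2N-2}$ and $t\le0$, let
\[
\xi(t)=e^{-\check F_c^\top t}\xi_0,\qquad X=e^{-\lambda t}(\check P\xi,\,0),\qquad W=e^{-\lambda t}(\xi,\,-b_N\check K^\top\xi).
\]
Then $\dot X=FX+W$ and $HX=0$. Moreover,
\[
\int_{-\infty}^0e^{2\lambda t}\|W\|^2\diff t\le c\,\xi_0^\top\check P\xi_0,\qquad \sup_{t\le0}e^{2\lambda t}\|W\|^2\le cN\,\xi_0^\top\check P\xi_0.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:lyap}, $\check P\dot\xi=(\check F+\lambda I)\check P\xi+\xi$, which gives the equation for the first $N-1$ blocks. In block $N$, the term $W$ cancels the input from HV-$(N-1)$. Also $\frac{\mathrm d}{\mathrm dt}\xi^\top\check P\xi=\|\xi\|^2+|\check K^\top\xi|^2$. Integration gives the first bound and $\xi^\top\check P\xi\le\xi_0^\top\check P\xi_0$. The second bound follows from Lemma~\ref{lem:ric}(a) and $|\check K^\top\xi|^2\le(\check H\check K)\,\xi^\top\check P\xi$.
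\end{proof}

\section{Proof of Theorem \ref{th:one}}\label{app:one}

Step I: Remove the sensor delay.

Let $C_0=C_1+C_2$, let $A_0$ be the CAV block of $A$, and let $S_0=\operatorname{diag}(e^{A_0\tau_y},1)$. Since $A$ is block lower triangular, $\bar C=S_0C_0e^{-A\tau_y}$. Thus
\[
A-L\bar C=e^{A\tau_y}(A-L_0C_0)e^{-A\tau_y},\qquad L=e^{A\tau_y}L_0S_0^{-1}.
\]
This bijection between gains changes the logarithm of the overshoot by at most $2\|A\|\tau_y$. It therefore suffices to treat $A-L_0C_0$.

Step II: Bound the overshoot of the Riccati gain.

Take $(0,K)$ as the third column of $L_0$, and take its first two columns equal to those of $A+\lambda I$. The corresponding $L$ is the Riccati gain. Then $A-L_0C_0=\operatorname{diag}(-\lambda I,F-KH)$, whose overshoot is $\lesssim e^{N\kappa(\lambda)}$ by Lemma~\ref{lem:ric}(a,c).

Step III: Bound the overshoot of every gain from below.

Suppose that $\|e^{(A-L_0C_0)t}\|\le\Upsilon e^{-\lambda t}$ for $t\ge0$. Apply Lemma~\ref{lem:hid} at the rate $\mu=\lambda-1/N$, with $\xi_0$ a unit eigenvector for the largest eigenvalue of $\check P$. The trajectory $x=(0,X)$ has $C_0x=0$, so $\dot x=(A-L_0C_0)x+(0,W)$. Also $e^{\lambda t}x(t)\to0$ as $t\to-\infty$. Variation of constants and the Cauchy--Schwarz inequality give
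\[
\|\check P\|=\|x(0)\|\le\Upsilon\int_{-\infty}^0e^{t/N}e^{\mu t}\|W\|\diff t\le c\,\Upsilon\sqrt{N\|\check P\|}.
\]
By Lemma~\ref{lem:ric}(c) and the Lipschitz continuity of $\kappa$, we obtain $\Upsilon\gtrsim e^{(N-1)\kappa(\mu)}\asymp e^{N\kappa(\lambda)}$. \hfill$\square$

\section{Proof of Theorem \ref{th:two}}\label{app:two}

With $K$ computed at rate $\lambda$, let
\[
J_{N,\lambda}=1+\max_{0\le t\le\tau}\|e^{Ft}K\|.
\]
Since $\tau=O(N)$, the relation $\lesssim$ absorbs powers of $\tau$.

Step I: Bound the error of the predictor-observer.

Use the Riccati gain at rate $\lambda=1/N$. When $w=0$, the design \eqref{eq:po} predicts the HV states exactly, because future values of $r$ affect only $\tilde s_0$. By linearity we may take $u=r=0$. The CAV states and their estimates then remain zero. The HV state satisfies $\dot x_h=Fx_h+w_h$, where $w_h=(0,w_1,\dots,0,w_N)^\top$. Write its estimate as $e^{F\tau_y}(x_h(t-\tau_y)-\varepsilon(t))$. Substitution in \eqref{eq:po} gives $\dot\varepsilon=(F-KH)\varepsilon+w_h(t-\tau_y)$, and the prediction error is
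\begin{equation}\label{eq:err}
e^{F\tau}\varepsilon(t)+\int_0^\tau e^{F\theta}w_h(t+\tau_u-\theta)\diff\theta.
\end{equation}
Lemma~\ref{lem:ric}(a) gives
\[
\|e^{F\tau}e^{(F-KH)t}\|\le ce^{-t/N}\|e^{F\tau}P^{1/2}\|,\qquad \|e^{F\theta}\|\le c\|e^{F\theta}P^{1/2}\|.
\]
By \eqref{eq:ric}, $\frac{\mathrm d}{\mathrm d\theta}e^{F\theta}Pe^{F^\top\theta}\preceq e^{F\theta}KK^\top e^{F^\top\theta}$. For $0\le\theta\le\tau$, Lemma~\ref{lem:ric}(c) then gives
\[
\|e^{F\theta}P^{1/2}\|^2\le\|P\|+\tau J_{N,1/N}^2\lesssim J_{N,1/N}^2.
\]
Since $\|w_h\|\le\sqrt N$, the error \eqref{eq:err} has norm $\lesssim J_{N,1/N}$.

For $L=0$, the error is at most $\sqrt N\int_0^\infty\|e^{Ft}\|\diff t$. For $k>l$, block $(k,l)$ of $(zI-F)^{-1}$ is $\beta_k\rho_l(d_kd_l)^{-1}\prod_{l<i<k}n_i/d_i$. On the line $\re z=-1/N$ with $N$ large, the ratios $n_i/d_i$ are bounded and $g\le g_{\max}+c/N$. The counting argument in Lemma~\ref{lem:inv}(a) shows that the block is $\lesssim e^{Ng_{\max}}(1+|z|)^{-2}$ there. The diagonal blocks of $e^{Ft}$ are $e^{A_kt}$, so Laplace inversion gives $\|e^{Ft}\|\lesssim e^{Ng_{\max}-t/N}$. This proves (c).

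Step II: Construct an unseen driver error.

Apply Lemma~\ref{lem:hid} with $\lambda=0$ and $\xi_0=\check H^\top$. Then $X(0)=(\check K,0)$, $\|W\|\le cN$, and $X,W$ decay exponentially as $t\to-\infty$. Continue $X$ for $t>0$ with $W=0$. Its first $N-1$ blocks are then $e^{\check Ft}\check K$, so
\begin{equation}\label{eq:JX}
J_{N-1,0}\le1+\sup_{t\le\tau}\|X(t)\|.
\end{equation}

The forcing $W$ also enters the gap equations, so we convert it into an acceleration error. Let $\bar X(t)=\int_{-\infty}^te^{\theta-t}X(\theta)\diff\theta$, and define $\bar W$ in the same way. Then
\begin{equation}\label{eq:filt}
\dot{\bar X}=F\bar X+\bar W,\qquad X=\bar X+F\bar X+\bar W,\qquad \|\bar W\|+\|\dot{\bar W}\|\le cN.
\end{equation}
Write block $i$ of $\bar X$ as $(\bar s_i,p_i)$, and put $p_0=0$. The first equation in \eqref{eq:filt} reads
\begin{equation}\label{eq:p}
\dot{\bar s}_i=p_{i-1}-p_i+\bar W_{i1},\qquad \dot p_i=a_{i1}\bar s_i-a_{i2}p_i+a_{i3}p_{i-1}+\bar W_{i2}.
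\end{equation}
We use the $p_i$ as position deviations. Differentiating the second equation in \eqref{eq:p} shows that
\[
\tilde s_i=p_{i-1}-p_i,\qquad \tilde v_i=\dot p_i,\qquad w_i=a_{i1}\bar W_{i1}+\dot{\bar W}_{i2}
\]
solve \eqref{eq:hv}. Here $|w_i|\le cN$, and $\tilde v_N(t)=0$ for $t\le0$.

Let $\Sigma$ and $\Sigma_v$ be the maxima of $|\tilde s_i(t)|$ and $|\tilde v_i(t)|$ over all HVs and all $t\le\tau$. Solve the speed equation from $-\infty$ for an index $i$ that attains $\Sigma_v$. This gives $a_{i2}\Sigma_v\le a_{i1}\Sigma+a_{i3}\Sigma_v+cN$, so $\Sigma_v\lesssim1+\Sigma$ because $a_{i2}>a_{i3}$. For $t\le\tau$ we also have $|p_i|\le N\Sigma$, and the second equation in \eqref{eq:p} gives $|\bar s_i|\lesssim1+\Sigma$. By \eqref{eq:filt} and \eqref{eq:JX}, $J_{N-1,0}\lesssim1+\Sigma$.

Let $\Sigma$ be attained at the time $t_*+\tau_u\le\tau$. Then $t_*-\tau_y\le0$, so $y$ vanishes up to $t_*$. Multiply all $p_i$ by a smooth cutoff that rises from $0$ to $1$ on a unit interval far before $t_*$. Since $p_i,\dot p_i\to0$ at $-\infty$, this preserves a bound $|w_i|\le cN$. After a time shift and a division by $cN$, we have an admissible motion from equilibrium with an unseen gap deviation $\Sigma/(cN)$.

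An unseen deviation $c^{-1}$ is always available: let $p_1$ be a small smooth bump and let all other $p_i$ vanish. The larger of these two deviations is $\gtrsim J_{N-1,0}$. Together with Step~I, this gives
\begin{equation}\label{eq:sand}
J_{N-1,0}\lesssim\mathcal E_N\lesssim J_{N,1/N}.
\end{equation}
For bounded $\tau$, Lemma~\ref{lem:ric}(c) shows that both ends are $\asymp e^{N\kappa(0)}$. This proves the estimate for bounded delays.

Step III: Find the growth of $J$.

Write $\Psi=\Phi+\delta\re z$ on $\re z\ge0$.

\emph{Upper bound for $\lambda=1/N$.} Fix $a>\gamma(\delta)$. Let $\mathcal O$ be the union of those components of $\{\re z\ge0,\ \Psi>a\}$ that meet the imaginary axis. These components are relatively open and path connected, so $\mathcal O\subset\Omega$ by \eqref{eq:gamma}. Hence
\[
\Omega'=\mathcal O\cup\big(\Omega\cap\{\re z<0\}\big)
\]
is an open subset of $\Omega$ that contains the roots of all $d_i$. A point of $\partial\Omega'$ with $\re z<0$ has $g=0$. A point of $\partial\Omega'$ with $\re z\ge0$ has $g\ge0$. It also has $\Psi\le a$, since otherwise it would belong to $\mathcal O$. Therefore the function
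\[
\Theta=|g|+U_0+\delta\max(\re z,0)
\]
is at most $a$ on $\partial\Omega'$, and it is continuous near $\partial\Omega'$.

A compact subset of an open set can be surrounded by a polygonal cycle in the rest of that set, with winding number one on the compact set and zero outside the open set~\cite[proof of Thm.~13.5]{rudin}. Apply this to the points of $\Omega'$ whose distance from $\partial\Omega'$ is at least a small constant. For any $\eta>0$, we obtain a separating cycle, independent of $N$, on which $\Theta\le a+\eta$. Since $qK=\chi-\chi_0$ and $f\chi_0$ contributes nothing, Lemma~\ref{lem:inv}(c) gives
\[
e^{Ft}K=\frac1{2\pi\ii}\oint e^{zt}f\chi\diff z.
\]
By \eqref{eq:shift} and the uniform continuity of $U_0$, we have $U_{1/N}\to U_0$ uniformly. For $0\le t\le\tau$, Lemmas~\ref{lem:inv}(b) and~\ref{lem:ric}(b) therefore bound the integrand by $e^{N\Theta+o(N)}$. Letting $a\downarrow\gamma(\delta)$ and $\eta\downarrow0$ gives
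\begin{equation}\label{eq:up}
\log J_{N,1/N}\le N\gamma(\delta)+o(N).
\end{equation}

\emph{Lower bound for $\lambda=0$.} Write $J=J_{N,0}$. Since $J\ge1$, we may assume $\gamma(\delta)>0$. Fix $0<a<\gamma(\delta)$ and a path in \eqref{eq:gamma} on which $\Psi>a$. At its start $\Psi=\Phi$, and at its end $\Phi=U_0$. Move the path slightly to the right and approximate it by a polygon. This gives a path $\zeta$ in $\re z>0$, from $z_0$ to $z_1$, such that
\begin{equation}\label{eq:path}
\Phi(z_0)>a,\qquad \Psi>a\text{ on }\zeta,\qquad U_0(z_1)+\delta\re z_1>a.
\end{equation}
Define
\[
m=\frac{\chi}{\chi_0}=1+H(zI-F)^{-1}K,\qquad m_\tau=1+\int_0^\tau e^{-zt}He^{Ft}K\diff t,\qquad S=\frac{m_\tau}m.
\]
Then $1-S=e^{-\tau z}R$, where $R=qe^{F\tau}K/\chi$. On $\re z\ge0$, each $|d_i|/(1+|z|)^2$ lies between positive constants, so $|\chi_0|\asymp\bar d^{\,N}$. By Lemma~\ref{lem:ric}(b), $|m|\asymp e^{N\Phi}$ there. On the same half-plane, $|m_\tau|+|m_\tau'|\lesssim J$ and $|R|\le JQ/|\chi|$. Thus
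\begin{equation}\label{eq:ends}
|S|\lesssim Je^{-N\Phi},\qquad |1-S|\lesssim Je^{-NU_0-\tau\re z}.
\end{equation}

The derivative $S'$ gains from the delay and from $\Phi$ at the same time. The function $m$ has at most $4N$ zeros and poles, all in $\re z<0$, so $|m'/m|\le4N^2$ on the line $\re z=1/N$. On that line $|e^{\tau z}|\le c$, and hence
\[
|e^{\tau z}mS'|=\big|e^{\tau z}(m_\tau'-m_\tau m'/m)\big|\lesssim J.
\]
The function $e^{\tau z}mS'=m(\tau R-R')$ is rational and bounded on $\re z\ge1/N$. The maximum principle extends the estimate to this half-plane, which gives
\begin{equation}\label{eq:der}
|S'|\lesssim Je^{-N\Phi-\tau\re z}.
\end{equation}
For large $N$, the path $\zeta$ lies in this half-plane. By \eqref{eq:path}, \eqref{eq:ends} and \eqref{eq:der},
\[
1\le|S(z_0)|+\int_\zeta|S'|\,|\mathrm dz|+|1-S(z_1)|\le Je^{-Na+o(N)}.
\]
Letting $a\uparrow\gamma(\delta)$ gives
\begin{equation}\label{eq:low}
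\log J_{N,0}\ge N\gamma(\delta)-o(N).
\end{equation}

Step~I and \eqref{eq:up} prove (b). Step~II and \eqref{eq:low}, applied to $N-1$ HVs, prove (a). Comparing the case $\delta=0$ with the estimate for bounded delays after \eqref{eq:sand} gives $\gamma(0)=\kappa(0)$. \hfill$\square$

\end{document}
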